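# Mod-2 Cuts Can Need Linearly Many Rounds When the First Chvátal–Gomory Closure Is Empty

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gentile, Ventura and Weismantel proved that iterated mod-2 cuts produce the integer hull of every system with explicit bounds on the variables. We show that this can take many rounds even when the coefficients are small and one round of Chvátal–Gomory cuts suffices. For every fixed $\eta>0$ there are 0/1 systems with $n$ variables and coefficients of absolute value at most $n^\eta$ whose first Chvátal–Gomory closure is empty, but which need $\Omega(n)$ rounds of mod-2 cuts. Up to a constant factor, no infeasible 0/1 system with such coefficients needs more. With coefficients $0,\pm1$ we obtain $\Omega(n/\log n)$ rounds. We also construct CNF formulas of bounded width and bounded Chvátal rank that need $n^{1/5}/\log n$ rounds.

*Key words:* Integer Programming, Mod-2 cuts, Chvátal rank, Lower bounds.

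## 1. Introduction

Let $\mathcal P=\{x\in\mathbb R^n: Ax\le b\}$ be a polytope, with $A$ and $b$ integral. A *mod-$k$ cut* is an inequality $\frac1k u^TAx\le\lfloor\frac1k u^Tb\rfloor$, where $u$ has entries in $\{0,\dots,k-1\}$ and $u^TA\equiv0 \pmod k$. Adding these cuts for all $k$ gives the *first closure* of $\mathcal P$. After finitely many repetitions one reaches the integer hull $\mathcal P_I$ [5]. The number required is the *Chvátal rank*.

The case $k=2$ was singled out by Caprara and Fischetti [4]. Gentile, Ventura and Weismantel [9] proved that it alone suffices to reach $\mathcal P_I$, provided that the system contains lower and upper bounds on all variables. They remark that many more rounds may be needed, but give no lower bound. Buss and Clote [3] had shown that allowing division by 2 only increases the *length* of cutting plane proofs at most polynomially. One may therefore hope for a quantitative version of [9] in which a small Chvátal rank guarantees few rounds of mod-2 cuts.

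**Definition 1.1.** *For an integral system $S=S^{(0)}$, let $S^{(t+1)}$ consist of $S^{(t)}$ and all its mod-2 cuts, with repeated and redundant rows retained. The* mod-2 rank *of $S$ is the least $t$ for which $S^{(t)}$ describes the integer hull. A* 0/1 system *has the form $Ax\le b$, $0\le x\le \mathbf 1$, with $A,b$ integral. Its* coefficients *are the entries of $A$.*

Lower bounds on the Chvátal rank, such as those in [2, 6, 12], are also lower bounds on the mod-2 rank. They cannot separate the two ranks, and neither can the bounds for abstract cutting plane operators in [11]. The system $1\le\Delta x\le\Delta-1$ does separate them, but only by about $\log\Delta$ rounds, which is logarithmic in $n$ for polynomially bounded coefficients. We know of no published polynomial separation for 0/1 systems with such coefficients. The closest result in proof complexity appears to be [7], which separates proofs with large and small coefficients when length and space are restricted together.

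Our first main result is the following. All logarithms are to base 2.

**Theorem A.** *There is a constant $\gamma>0$ with the following property. For all sufficiently large $n$ and all integers $\Delta\ge1$, there is a 0/1 system with $n$ variables, $O(n)$ inequalities and coefficients in $[-\Delta,\Delta]$, whose first closure is empty and whose mod-2 rank is at least*
$$\gamma\, n\,\min\Big\{1,\frac{\log 2\Delta}{\log n}\Big\}.$$

Every 0/1 system without integer solutions and with coefficients in $[-\Delta,\Delta]$ has mod-2 rank at most $n+\log\Delta+1$ (Lemma 3.3). Thus for $\Delta=n^\eta$, with $\eta>0$ fixed, knowing that the first closure is empty improves the worst case by at most a constant factor.

The systems of Theorem A have dense rows. Our second result gives a polynomial gap for clauses of bounded width. A CNF formula is identified with the 0/1 system stating that the literals of each clause sum to at least 1.

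**Theorem B.** *There are constants $w$ and $r$ such that, for infinitely many $n$, some unsatisfiable CNF formula with $n$ variables and $O(n)$ clauses, each with at most $w$ literals, has Chvátal rank at most $r$ and mod-2 rank at least $n^{1/5}/\log n$.*

In particular, no simulation of the kind given in [3] can preserve the rank up to polylogarithmic factors.

Both lower bounds remain true if arbitrary integral inequalities valid for the current polytope are added before each round. If every round may use all mod-$k$ cuts with $k\le2^\ell$, the bounds decrease by at most the factor $\ell$.

Section 2 constructs a hard system in general integer variables. Sections 3 and 4 transfer it to 0/1 variables in two ways, proving Theorems A and B.

## 2. Points that survive the mod-2 closure

We adapt the protection arguments used for the Chvátal rank in [2, 6]. An affine function or map is *integral* if all its coefficients, including the constant terms, are integers.

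Nonempty sets $Z_0,\dots,Z_T\subseteq\mathbb R^n$ form a *protection sequence of length $T$* if the following holds: whenever $t<T$ and an integral affine function $f$ is negative at some point of $Z_t$, we have $f<-\frac12$ at some point of $Z_{t+1}$. The image of a protection sequence under an integral affine map is again a protection sequence.

**Lemma 2.1.** *Suppose that $\mathcal P$ contains the sets of a protection sequence of length $T$, and let $\ell\ge1$ be an integer. In each round, add mod-$k$ cuts with $k\le2^\ell$, derived from any integral inequalities valid for the current relaxation. Then the relaxation is nonempty after $\lfloor T/\ell\rfloor$ rounds.*

*Proof:* Put $\bar Z_t=Z_0\cup\dots\cup Z_t$. Suppose that $f$ is integral and $f\ge-1+2^{-i}$ on $\bar Z_{t+1}$, where $i\ge1$. The integral function $2^{i-1}(f+1)-1$ is at least $-\frac12$ on $\bar Z_{t+1}$, so it is nonnegative on $\bar Z_t$. Hence $f\ge-1+2^{-(i-1)}$ on $\bar Z_t$.

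A mod-$k$ cut derived from inequalities valid on $\bar Z_t$ has the form $f\ge0$, where $f$ is integral and $f\ge-1+1/k\ge-1+2^{-\ell}$ on $\bar Z_t$. For $t\ge\ell$, applying the first paragraph $\ell$ times shows that the cut holds on $\bar Z_{t-\ell}$. By induction, $\bar Z_{T-j\ell}$ survives $j$ rounds. □

Fix positive integers $T,J$ and a power of two $\rho\ge2$ such that $\rho^{J-1}\ge2^T$. Let $\mathcal C$ be the set of $y=(y_0,\dots,y_J)\in\mathbb R^{J+1}$ satisfying
$$y_1\le16Ty_0,\qquad y_1\le16T(1-y_0),\qquad y_{j+1}\le2\rho y_j\quad(1\le j<J),\qquad y_J\ge1. \tag{1}$$
The first two inequalities come from the classical thin triangle of large Chvátal rank [5]. The others force $y_1>0$. Hence $0<y_0<1$ on $\mathcal C$, and one round of rounding gives the contradictory cuts $y_0\ge1$ and $y_0\le0$.

For $s\in\{0,\dots,T\}$, $q\in\{1,\dots,J\}$ and $h\in[2T,4T]^J$, define $u(s),r(q,h)\in\mathbb R^{J+1}$ by
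$$u(s)_0=\frac{2^{-s}}{12T},\qquad u(s)_j=\min\{1,\,2^{-s}\rho^{j-1}\}\quad(j\ge1),$$
$$r(q,h)_0=\frac{\rho^{1-q}}4,\qquad r(q,h)_j=\begin{cases}h_j\rho^{j-q}&1\le j\le q,\\ 0&j>q.\end{cases}$$
Let $Y_t$ consist of all points $u(s)$ and $u(s)+r(q,h)$ with $s\le t$ and $\|h-3T\mathbf 1\|_\infty\le t$, together with their reflections under $y_0\mapsto1-y_0$.

**Lemma 2.2.** *The sets $Y_0\subseteq\dots\subseteq Y_T$ lie in $\mathcal C$ and form a protection sequence. Every $y\in Y_T$ satisfies*
$$0\le y_0\le1,\qquad 0\le y_j\le5T\quad(j\ge1),\qquad \|(y_1,\dots,y_J)\|_2\le\sqrt J+5T. \tag{2}$$

*Proof:* Both $u(s)$ and $r(q,h)$ are nonnegative and satisfy the homogeneous inequalities in (1). Moreover, $u(s)_J=1$ and $u(s)_0+r(q,h)_0\le\frac13$. This gives $Y_T\subseteq\mathcal C$. The bounds (2) follow from $u(s)_j\le1$ and $r(q,h)_j\le4T\,2^{j-q}$ for $1\le j\le q$.

Let $t<T$ and $y\in Y_t$. Let $f$ be an integral affine function with linear part $c$ and $f(y)<0$. Reflecting both $f$ and $y$ if necessary, we may assume $c_0\ge0$. If now $y_0>\frac12$, reflecting $y$ alone does not increase $f$. So we may assume that $y=u(s)$ or $y=u(s)+r(q,h)$.

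Suppose first that $f(u(s))<0$. Let $p$ be the largest index in $\{1,\dots,J\}$ with $2^{-s}\rho^{p-1}\le1$. Let $a$ be the 0/1 vector with ones exactly in the positions $j>p$. In these positions $2^{-s}\rho^{j-1}$ is a power of two exceeding 1, so it is at least 2. Consequently
$$u(s+1)=\tfrac12\big(a+u(s)\big),\qquad u(s)=a+\frac{2^{-s}\rho^{p-1}}{3T}\,r(p,3T\mathbf 1).$$
If $f(a)<0$, then $f(a)\le-1$, so $f(u(s+1))<-\frac12$ and we are done. Otherwise $c^Tr(p,3T\mathbf 1)<0$, and we replace $y$ by the point $u(s)+r(p,3T\mathbf 1)\in Y_t$.

After this replacement, and also in the case $f(u(s))\ge0$, we have
$$y=u(s)+r(q,h),\qquad f(y)<0,\qquad c^Tr(q,h)<0.$$
Since $c_0\ge0$, there is a largest $q'\in\{1,\dots,q\}$ with $c_{q'}\ne0$. Then
$$c^Tr(q',h)=\rho^{q-q'}c^Tr(q,h)\le c^Tr(q,h).$$
Obtain $h'$ from $h$ by subtracting the sign of $c_{q'}$ from $h_{q'}$. The point $y'=u(s)+r(q',h')$ belongs to $Y_{t+1}$, and $f(y')\le f(y)-|c_{q'}|<-1$. □

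**Example 2.1.** Take $\rho=2$ and $J=T+1$, and add the bounds $0\le y_j\le5T$ to (1). This system has $n=T+2$ variables, at most two nonzero coefficients per row, and data of magnitude $O(n)$. Its first closure is empty. By Lemmas 2.1 and 2.2, its mod-2 rank is at least $n-1$. □

To transfer the example to other variables, we represent each $y\in Y_T$ by sets of points $X_t(y)$.

**Lemma 2.3.** *Let $X_t(y)\subseteq\mathbb R^n$ be nonempty for $0\le t\le T$ and $y\in Y_T$. Suppose that for all $t<T$, $y\in Y_T$, $x\in X_t(y)$ and integral affine $f$, one of the following holds.*

*(a) Some $x'\in X_{t+1}(y)$ satisfies $f(x')\le f(x)-\frac12$.*

*(b) There is an integral affine function $\phi$ with $\phi(y)\le f(x)$ such that, for every $y'\in Y_T$, the function $f$ takes the value $\phi(y')$ somewhere on $X_{t+1}(y')$.*

*Then the sets $Z_t=\bigcup_{y\in Y_t}X_t(y)$ form a protection sequence.*

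*Proof:* Let $y\in Y_t$, $x\in X_t(y)$ and $f(x)<0$. In case (a) we have $f(x')<-\frac12$. In case (b) we have $\phi(y)<0$, so Lemma 2.2 gives $y'\in Y_{t+1}$ with $\phi(y')<-\frac12$, and $f$ attains this value on $Z_{t+1}$. □

## 3. Proof of the first main theorem

Writing each $y_j$ in unary would cost about $JT$ binary variables. We instead let all the $y_j$ share the same $N$ variables through a random matrix. The next lemma uses standard ideas behind Kashin's theorem [10] and the arithmetic estimates of Rudelson and Vershynin [13]. Poor Diophantine approximation of random vectors was used for rank lower bounds by Rothvoß and Sanità [12].

Throughout this section, $N$ is sufficiently large,
$$\varepsilon=10^{-9},\qquad J=\lfloor\varepsilon^2N/\log N\rfloor,\qquad T\le\varepsilon N/4.$$
Write $\langle s\rangle$ for the distance from a real number $s$ to $\mathbb Z$. For $\theta\in\mathbb R^J$, let $\delta(\theta)$ be the minimum of $\frac12$ and the Euclidean distance from $\theta$ to $\mathbb Z^J$.

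**Lemma 3.1.** *There is a matrix $W\in\{0,\pm1\}^{J\times N}$ of operator norm at most $6\sqrt N$ such that*
$$\frac1N\sum_{i=1}^N\big\langle(W^T\theta)_i\big\rangle\ge\frac12\delta(\theta)^2-\varepsilon\qquad\text{for all }\theta\in\mathbb R^J. \tag{3}$$

*Proof:* Choose the entries independently, equal to $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$.

For fixed unit vectors $u,v$, Hoeffding's inequality gives $\Pr[u^TWv>3\sqrt N]\le e^{-9N/2}$. The two unit spheres have $\frac14$-nets with at most $9^N$ points each, and the operator norm is at most twice the maximum of $u^TWv$ over these nets. Since $81<e^{9/2}$, the norm bound holds with probability tending to 1.

Let $\omega$ be a column of $W$. We use the inequalities $2\pi\langle s\rangle\ge1-\cos2\pi s$ and $\cos^2\pi s\le e^{-\pi^2\langle s\rangle^2}$, as well as $1-e^{-\pi^2s}\ge\pi s$ for $0\le s\le\frac14$. They give
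$$\mathbb E\langle\omega^T\theta\rangle\ge\frac{1-\prod_j\cos^2\pi\theta_j}{2\pi}\ge\frac{1-e^{-\pi^2\delta(\theta)^2}}{2\pi}\ge\frac12\delta(\theta)^2.$$
For fixed $\theta$, Hoeffding's inequality shows that (3), with $\varepsilon/2$ in place of $\varepsilon$, fails with probability at most $e^{-2\varepsilon^2N}$.

Both sides of (3) are periodic modulo $\mathbb Z^J$, and the grid $\frac1N\mathbb Z^J$ has $N^J\le2^{\varepsilon^2N}$ residue classes. So with probability tending to 1 the stronger inequality holds on the whole grid. Rounding $\theta$ to the grid changes each side by $O(J/N)=o(1)$, which proves (3). □

Fix such a matrix $W$. For $x_0\in\mathbb R$ and $x\in\mathbb R^N$, put
$$\pi(x_0,x)=\big(x_0,\;Wx-\lfloor\tfrac12W\mathbf 1\rfloor\big)\in\mathbb R^{J+1}.$$

**Lemma 3.2.** *Let $E\subseteq\{1,\dots,N\}$ with $|E|\le10^{-6}N$, let $\xi\in[0,1]^E$, and let $y\in Y_T$. There is an $x$ with $\pi(y_0,x)=y$, with $x_E=\xi$, and with $|x_i-\frac12|\le\frac18$ for all $i\notin E$.*

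*Proof:* Let $\theta$ be a unit vector. Then $\delta(\theta/2)=\frac12$, so (3) gives $\|W^T\theta\|_1\ge N/5$. The coordinates in $E$ contribute at most $\sqrt{|E|}\cdot6\sqrt N\le0.006N$ to this norm. Therefore
$$\frac18\sum_{i\notin E}|(W^T\theta)_i|\ge\frac N{50}.$$
The left side is the support function of $\{Wg: g_E=0,\ \|g\|_\infty\le\frac18\}$. This convex set thus contains the ball of radius $N/50$ about the origin.

It suffices that the set contain
$$(y_1,\dots,y_J)+\big(\lfloor\tfrac12W\mathbf 1\rfloor-\tfrac12W\mathbf 1\big)-W_E\big(\xi-\tfrac12\mathbf 1\big),$$
where $W_E$ consists of the columns indexed by $E$. By (2), this vector has norm at most $2\sqrt J+5T+0.003N\le N/50$. □

*Proof of Theorem A:* Let $N=\lfloor n/6\rfloor$, let $\rho$ be the power of two with $\Delta<\rho\le2\Delta$, and put
$$T=\min\{\lfloor\varepsilon N/4\rfloor,\ (J-1)\log\rho\}.$$
Since $\log\rho\ge\frac12\log2\Delta$, the number $T$ is at least the claimed bound for a suitable $\gamma>0$. Consider the polytope
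$$\mathcal Q=\{(x_0,x)\in[0,1]^{N+1}:\pi(x_0,x)\in\mathcal C\}.$$
Put $\beta_t=\frac18+\frac t{8T}\le\frac14$. Let $X_t(y)$ consist of the points of $[0,1]^{N+1}$ that $\pi$ maps to $y$ and for which $|x_i-\frac12|>\beta_t$ holds for at most $2t$ indices $i\ge1$. These sets lie in $\mathcal Q$, and they are nonempty by Lemma 3.2.

We verify the hypothesis of Lemma 2.3. Let $t<T$ and $(x_0,x)\in X_t(y)$. Let $F$ be the set of indices $i\ge1$ with $|x_i-\frac12|>\beta_t$, and let $f=f_0+c_0x_0+c^Tx$ be integral. By linear programming duality,
$$\mu:=\max\{c^Tg: Wg=0,\ g_F=0,\ \|g\|_\infty\le1\}=\min_\theta\sum_{i\notin F}|c_i-(W^T\theta)_i|.$$
If $\mu\ge4T$, take an optimal $g$. Replacing $x$ by $x-g/(8T)$ gives (a).

Suppose that $\mu<4T$, and take an optimal $\theta$. Then
$$\sum_i\big\langle(W^T\theta)_i\big\rangle\le\mu+\tfrac12|F|\le5T\le2\varepsilon N.$$
By (3), there is a $\hat\theta\in\mathbb Z^J$ with $\|\theta-\hat\theta\|_2^2\le6\varepsilon$. Let $E$ be the support of the integer vector $e=c-W^T\hat\theta$. For each $i\in E\setminus F$, at least one of $|c_i-(W^T\theta)_i|$ and $|(W^T(\theta-\hat\theta))_i|$ is $\frac12$ or more. Hence
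$$|E|\le|F|+2\mu+4\cdot36N\cdot6\varepsilon\le10T+864\varepsilon N\le10^{-6}N,$$
and Lemma 3.2 applies to $E$. Note that
$$f=f_0+c_0x_0+\hat\theta^TWx+e^Tx.$$
For $i\in E$, put $\xi_i=0$ if $e_i>0$ and $\xi_i=1$ if $e_i<0$.

If $|E\setminus F|\ge2$, choose two indices $i\in E\setminus F$ and replace $x_i$ by $\xi_i$. Each replacement lowers $e^Tx$ by at least $\frac14$. Keep the other coordinates in $E$, and use Lemma 3.2 to choose those outside $E$ so that the image under $\pi$ is still $y$. The new point lies in $X_{t+1}(y)$, and (a) holds.

If $|E\setminus F|\le1$, then $|E|\le2t+1$. Define the integral affine function
$$\phi(y')=f_0+c_0y'_0+\hat\theta^T\big((y'_1,\dots,y'_J)+\lfloor\tfrac12W\mathbf 1\rfloor\big)+e_E^T\xi.$$
The choice of $\xi$ gives $\phi(y)\le f(x_0,x)$. For every $y'\in Y_T$, Lemma 3.2 extends $\xi$ to a point of $X_{t+1}(y')$, at which $f$ equals $\phi(y')$. Thus (b) holds.

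It follows that $\mathcal Q$ contains a protection sequence of length $T$. In the description of $\mathcal Q$, the coefficients of $x_0$ have absolute value at most $16T\le N$, and all others at most $2\rho+1\le5\Delta$. Replace $x_0$ by $N$ copies and every other variable by five copies. Require the copies to be equal, and distribute each coefficient among them. Add unused 0/1 variables to reach exactly $n$.

The resulting system has $O(n)$ rows and coefficients in $[-\Delta,\Delta]$. Its polytope contains an integral affine image of $\mathcal Q$, so it survives $T$ rounds by Lemma 2.1. Its first closure is empty, because the system implies $0<x_0<1$. □

The upper bound follows the usual argument for the Chvátal rank of polytopes in the cube without integer points [1].

**Lemma 3.3.** *A 0/1 system with $n$ variables, coefficients in $[-\Delta,\Delta]$ and no integer solution has mod-2 rank at most $n+\lfloor\log\Delta\rfloor+1$.*

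*Proof:* For $p\in\{0,1\}^n$, let $l_i$ be whichever of $x_i$ and $1-x_i$ vanishes at $p$. A row violated by $p$ reads $\sum\alpha_il_i\ge\beta$, with $|\alpha_i|\le\Delta$ and $\beta\ge1$. Together with the bounds $l_i\ge0$ for odd $\alpha_i$, it yields the mod-2 cut $\sum\lceil\alpha_i/2\rceil l_i\ge\lceil\beta/2\rceil$. After $\lfloor\log\Delta\rfloor+1$ rounds we therefore have, for every $p$, a row of the form $\sum_{i\in I}l_i\ge\beta$ with $\beta\ge1$.

Suppose that every $p\in\{0,1\}^j$ has such a row with $I\subseteq\{1,\dots,j\}$. Consider the rows $(I,\beta)$ and $(I',\beta')$ of the two extensions of a point of $\{0,1\}^{j-1}$. If one of them omits $x_j$, keep it. Otherwise combine both with the bounds $l_i\ge0$ for $i\in I\triangle I'$. This gives the mod-2 cut
$$\sum_{i\in(I\cup I')\setminus\{j\}}l_i\ge\Big\lceil\frac{\beta+\beta'-1}2\Big\rceil\ge1.$$
After $n$ such rounds we obtain a row $0\ge\beta$ with $\beta\ge1$. □

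**Corollary 3.4.** *Fix $\eta>0$, let $n$ be large, and let $\Delta\ge n^\eta$. Among 0/1 systems with $n$ variables, coefficients in $[-\Delta,\Delta]$ and empty first closure, the largest mod-2 rank is $\Theta(n+\log\Delta)$. The implied constants depend only on $\eta$.*

*Proof:* By Theorem A and Lemma 3.3, only the lower bound $\Omega(\log\Delta)$ remains. Let $k=\lfloor\log\Delta\rfloor$, and consider $1\le2^kx_1\le2^k-1$ with the other variables unused. We claim that the sets $Z_t=\{2^{-t-1},1-2^{-t-1}\}$, $0\le t<k$, form a protection sequence. By symmetry it suffices to consider a nondecreasing integral $f$. If $f$ is negative somewhere on $Z_t$, then $f(2^{-t-1})<0$ and $f(0)\le-1$. Hence $f(2^{-t-2})<-\frac12$. Now apply Lemma 2.1. □

## 4. Proof of the second main theorem

We first express (1) by equations in nonnegative variables, and then distribute each equation over an expander. Let $T$ be a sufficiently large power of two, let $\rho=2$ and $J=T+1$. Let $\Lambda$ be the least power of two with $\Lambda\ge T^3\log^2T$, and put $m=22T\Lambda$.

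Write each inequality of (1) as $\sigma(y)\ge0$. By (2), we have $0\le\sigma\le20T$ on $Y_T$. Form a list $\lambda_1,\dots,\lambda_K$ of integral affine functions, consisting of

- the coordinates $y_0,\dots,y_J$;
- the functions $2y_0,4y_0,8y_0,\dots,16Ty_0$;
- for each $\sigma$, the functions $\sigma,2\sigma,4\sigma,\dots,\Lambda\sigma$.

Then $K=O(T\log T)$. Put $\psi_k(y)=\lambda_k(y)+\Lambda-1$, so that
$$\Lambda-1\le\psi_k(y)\le m-\Lambda\qquad(y\in Y_T). \tag{4}$$
Each entry of the list after the coordinates is defined by an equation in at most two earlier entries. Hence $\psi(\mathbb R^{J+1})=\{v:Bv=b\}$ for an integral system in which every row has at most three nonzero coefficients, $|B_{ik}|\le4$, and $\sum_k|B_{ik}|\le6$. By (4), $|b_i|\le6m$.

Let $d=10^6$. By Friedman's theorem [8], for every large even $m$ there is a $d$-regular graph $G$ on a set $V$ of $m$ vertices whose nontrivial eigenvalues have absolute value at most $2\sqrt{d-1}+1\le d/200$. Regard each edge as two opposite arcs. The eigenvalue bound implies that every $A\subseteq V$ spans at most
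$$d|A|\Big(\frac{|A|}m+\frac1{200}\Big) \tag{5}$$
arcs.

Choose integers $b_{ia}\in[-6,6]$ with $\sum_{a\in V}b_{ia}=b_i$. Introduce a 0/1 variable $x_{ka}$ for every $k$ and every vertex $a$, and a 0/1 variable $z_{i,aa'}$ for every row $i$ and every arc $aa'$. The *local equations* at $a$ are
$$\sum_kB_{ik}x_{ka}+\sum_{a'\sim a}(z_{i,aa'}-z_{i,a'a})=b_{ia}\qquad\text{for all }i. \tag{6}$$
For each local equation and each 0/1 assignment to its variables that violates it, take the clause excluding exactly that assignment. Call the resulting formula $\Phi$. It has
$$n=\Theta(Km)=O(T^5\log^3T) \tag{7}$$
variables and $O(n)$ clauses, each with at most $2d+3$ literals.

**Lemma 4.1.** *The formula $\Phi$ is unsatisfiable, and its Chvátal rank is bounded by an absolute constant.*

*Proof:* There are only finitely many clause systems in at most $2d+3$ variables, and each has finite Chvátal rank [5]. So all equations (6) hold after a constant number of rounds.

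Put $v_k=\sum_ax_{ka}$. Summing (6) over $a$ gives $Bv=b$. Thus $v=\psi(y)$, where $y$ is an integral affine function of $x$. Since $v\ge0$, each $\sigma$ satisfies $\sigma(y)\ge-1+1/\Lambda$. One more round gives $y\in\mathcal C$, and the next gives the empty set. □

For the lower bound we use a closure operation of the kind familiar from expander arguments in proof complexity, for example [2]. Call $U\subseteq V$ *closed* if every vertex outside $U$ has at most $d/100$ neighbours in $U$. Intersections of closed sets are closed. The smallest closed superset $\operatorname{cl}(R)$ of $R$ is obtained by adding violating vertices one at a time.

**Lemma 4.2.** *(i) If $|R|\le m/400$, then $|\operatorname{cl}(R)|\le2|R|$.*

*(ii) Let $U\ne V$ be closed. Every $A\subseteq V\setminus U$ with $|A|\le m/2$ is joined to $V\setminus(U\cup A)$ by at least $d|A|/3$ edges. Moreover, $G-U$ is connected and has diameter $O(\log m)$.*

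*Proof:* If (i) fails, stop after adding $|R|$ vertices. The current set $A$ has size $2|R|\le m/200$ and spans more than $d|A|/100$ arcs, contrary to (5).

In (ii), by (5) the number of edges is at least $d|A|(1-\frac12-\frac1{200}-\frac1{100})$. So balls in $G-U$ grow by a factor of at least $\frac43$ per step until they have more than $m/2$ vertices. Any two balls of that size meet. □

The *$U$-variables* are the $x_{ka}$ with $a\in U$ and the $z$-variables of arcs with an end in $U$. A *$U$-assignment* gives these variables 0/1 values satisfying the local equations at all vertices of $U$. Let $\mathcal A(y)$ be the set of real solutions of (6) with $\sum_ax_{ka}=\psi_k(y)$ for all $k$. Put $\tau=\Lambda/(2m)=1/(44T)$.

**Lemma 4.3.** *Let $U$ be closed with $|U|\le\Lambda/4$, and let $\xi$ be a $U$-assignment.*

*(i) For $y\in\mathbb Z^{J+1}$, the assignment $\xi$ extends to an integer point of $\mathcal A(y)$.*

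*(ii) For $y\in Y_T$, it extends to a point of $\mathcal A(y)$ whose other $x$-variables lie in $[\tau,1-\tau]$ and whose other $z$-variables lie in $[\frac38,\frac58]$.*

*Proof:* Extend $\xi$ in any way that gives the prescribed sums $\psi_k(y)$. For each $i$, the residuals of (6) vanish on $U$. They sum to zero because $B\psi(y)=b$. It remains to correct them by a flow in $G-U$.

For (i), start with integer values and route the residuals along a spanning tree.

For (ii), give all $x_{ka}$ with $a\notin U$ the value
$$\frac{\psi_k(y)-\sum_{a'\in U}\xi_{ka'}}{m-|U|},$$
which lies in $[\tau,1-\tau]$ by (4). Set the remaining $z$-variables to $\frac12$. As $U$ is closed, each residual has absolute value at most $12+d/100$. Apply Lemma 4.2(ii) to the smaller side of each cut in $G-U$. By the max-flow min-cut theorem, the residuals can be routed with at most $3(12+d/100)/d\le\frac18$ on each arc. □

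**Lemma 4.4.** *Let $U\subseteq U'$, where $U$ is closed and $|U'|\le m/2$. Let $(x,z)\in[0,1]^n$ solve (6), with all $U$-variables integral and all other $z$-variables in $[\frac14,\frac34]$. Then its restriction to the $U'$-variables is a convex combination of $U'$-assignments.*

*Proof:* By Lemma 4.2(ii) and the max-flow min-cut theorem, there is a flow in $G-U$ that sends one unit from each vertex of $U'\setminus U$ to $V\setminus U'$, with at most $3/d$ on each arc. Decompose it into paths, and let $g_a$ be the part that starts at $a$.

For $a\in U'\setminus U$, round each $x_{ka}$ to a random $\hat x_{ka}\in\{0,1\}$ with mean $x_{ka}$. Put
$$\hat z_i=z_i-\sum_{a\in U'\setminus U}\Big(\sum_kB_{ik}(\hat x_{ka}-x_{ka})\Big)g_a.$$
The resulting random point has mean $(x,z)$ and satisfies the local equations on $U'$. Each $z$-variable of $G-U$ changes by at most $18/d$, so it stays in $[0,1]$.

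For a fixed outcome $\hat x$, the equations on $U'$ are flow conservation equations with integer right-hand sides. By total unimodularity, the restriction of $\hat z$ to the $U'$-variables is a convex combination of their 0/1 solutions. Averaging over $\hat x$ proves the lemma. □

*Proof of Theorem B:* Let $L=O(\log T)$ be an integer exceeding twice the diameter bound of Lemma 4.2, and put $D=88T^2$. Then $2T/D=\tau$, and $TDL\le\Lambda/8$ for large $T$. By Lemma 4.2(i), every set of at most $TDL$ vertices has a closure of size at most $\Lambda/4$.

Let $X_t(y)$ consist of the points of $\mathcal A(y)$ for which there is a set $R$ with $|R|\le tDL$ such that, for $U=\operatorname{cl}(R)$,

- all $U$-variables are 0 or 1;
- all other $x$-variables lie in $[\tau-2t/D,\ 1-\tau+2t/D]$;
- all other $z$-variables lie in $[\frac38-2t/D,\ \frac58+2t/D]$.

These sets lie in $[0,1]^n$, and they are nonempty by Lemma 4.3(ii) with $U=\emptyset$. Their points satisfy all clause inequalities. Indeed, at a vertex of $U$ the local equations are satisfied by 0/1 values. At any other vertex, every clause contains at least four variables with values in $[\frac14,\frac34]$.

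To verify the hypothesis of Lemma 2.3, let $t<T$, let $p\in X_t(y)$ have associated sets $R$ and $U$, and let $f$ be integral with linear part $c$. A *move* in $G-U$ is an integer vector of one of two kinds.

1. Choose an index $k$ and an arc $aa'$ of $G-U$. The entry of $x_{ka}$ is $1$, the entry of $x_{ka'}$ is $-1$, and the entry of $z_{i,aa'}$ is $-B_{ik}$ for every $i$.
2. Choose a row $i$ and a cycle of at most $L$ arcs of $G-U$, ignoring their directions. The entries of $z_i$ are $1$ on forward arcs and $-1$ on backward arcs. Two opposite arcs count as a cycle.

All other entries are zero. Adding a multiple of a move preserves $\mathcal A(y)$, and the entries of a move have absolute value at most 4. The *vertices* of a move are those of its arc or cycle.

Choose a maximal family of vertex-disjoint moves $g$ in $G-U$ with $c^Tg\ne0$. Suppose that it has at least $D$ members. Select $D$ of them, and choose their signs so that $c^Tg\le-1$ for each. Add their sum, divided by $2D$, to $p$. This lowers $f$ by at least $\frac12$, leaves the $U$-variables unchanged, and changes every other variable by at most $2/D$. Hence (a) holds.

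Otherwise, add the vertices of the family to $R$. We obtain a set $R'$ with $|R'|\le(t+1)DL$. Put $U'=\operatorname{cl}(R')\supseteq U$. By maximality, $c^Tg=0$ for every move $g$ in $G-U'$.

Consider two points of the same set $\mathcal A(y')$ that agree on the $U'$-variables. We claim that their difference is a linear combination of moves in $G-U'$. Since $G-U'$ is connected, moves of the first kind cancel the $x$-part of the difference. What remains is a signed circulation for each $i$. Such circulations are spanned by the fundamental cycles of a breadth-first search tree, and these have at most $L$ arcs. This proves the claim, so $f$ has the same value at both points.

The sets $\mathcal A(y')$, $y'\in\mathbb R^{J+1}$, partition the solution space of (6), and $y'$ depends affinely on the solution. Hence there is an affine function $F$ with
$$f(p')=F(p'|_{U'},y')\qquad\text{whenever }p'\in\mathcal A(y'),$$
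where $p'|_{U'}$ denotes the restriction to the $U'$-variables. By Lemma 4.4, some $U'$-assignment $\xi$ satisfies $F(\xi,y)\le f(p)$. Put $\phi=F(\xi,\cdot)$.

By Lemma 4.3(i), $\phi$ takes integer values on $\mathbb Z^{J+1}$, so it is integral. By Lemma 4.3(ii), $f$ takes the value $\phi(y')$ on $X_{t+1}(y')$ for every $y'\in Y_T$. Thus (b) holds.

Lemmas 2.3 and 2.1 now show that the relaxation of $\Phi$ survives $T$ rounds of mod-2 cuts. By (7), $T\ge n^{1/5}/\log n$ for large $T$. Together with Lemma 4.1, this proves the theorem. □

Both proofs end with Lemma 2.1, which gives the extensions to other descriptions and larger moduli stated in the introduction. Two gaps remain. For 0/1 systems with coefficients $0,\pm1$ and empty first closure, the worst-case mod-2 rank lies between $\Omega(n/\log n)$ and $n+1$. For CNF formulas of bounded Chvátal rank, we do not know the optimal exponent.
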